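# Pattern Search in Position Graphs: A Trichotomy for Hereditary Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Assaf, Davot, Lardeux and Saubion proved that induced subgraph isomorphism is NP-complete on consistent position graphs, and asked for its tractable fragments. We determine the complexity of the problem for every class of consistent patterns closed under token deletion, the target being an arbitrary consistent position graph. If the class contains one of nine explicit sequences of patterns, the problem is NP-complete. Under the Exponential Time Hypothesis it then has no $2^{o(n)}$-time algorithm on targets with $n$ tokens, although time $2^n n^{O(1)}$ always suffices. If the class contains none of these sequences but contains one of six others, the problem is polynomial-time Turing equivalent to Exact Matching, and in particular lies in RP. In all remaining cases it is solvable in deterministic polynomial time.

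## 1 Introduction

A position graph records which tokens of a layout share a row or a column, and in what order. Assaf, Davot, Lardeux and Saubion [1] introduced this model with document analysis in mind, where a typical task is to locate a template, such as a table, in a page. They formalized the task as label-preserving induced subgraph isomorphism and proved it NP-complete on consistent position graphs [1, Theorem 2]. They left open the identification of the maximal tractable fragments.

In such a task the page is arbitrary, whereas the templates come from a known family. We therefore restrict the pattern and leave the target free. Since a template may have missing entries, we consider *hereditary* families, that is, families closed under deleting tokens. We classify all of them. The theorem of [1] is the case in which the family contains every pattern.

The boundary depends on both the direction and the order of alignments. Any number of separate horizontal pairs can be found in polynomial time, but mixing horizontal and vertical pairs is NP-complete. Two-row tables with missing entries are easy, but become NP-complete when accompanied by isolated tokens.

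**Contributions.** For hereditary classes of consistent patterns and arbitrary consistent targets, we obtain:

- a classification into polynomial, Exact-Matching-equivalent and NP-complete cases, given by fifteen explicit sequences of patterns (Theorem 1);
- a lower bound under the Exponential Time Hypothesis (ETH) for every NP-complete case, tight up to a constant factor in the exponent;
- the list of minimal NP-complete classes, of which there are exactly nine if $\mathrm{RP}\neq\mathrm{NP}$ (Corollary 1);
- a procedure that classifies any class given by finitely many forbidden patterns (Corollary 2).

The plan of the proof follows the dichotomy of Jansen and Marx [8] for unordered graphs. Section 5 explains why their theorem does not settle our problem.

**Organization.** Section 2 defines the problem and the fifteen sequences. Section 3 describes the patterns that avoid them and gives the algorithms. Section 4 contains the reductions and the main theorem. Section 5 compares the result with earlier work.

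## 2 Position Graphs and Pattern Classes

### 2.1 Lines and Occurrences

All position graphs in this paper are consistent. By [1, Theorem 1 and Corollary 1], consistent position graphs are exactly those described below, and a drawing can be computed in linear time.

**Definition 1 (Position graph).** A position graph is given by a finite set of cells of $\mathbb Z^2$, called *tokens*. The first coordinate is the row, numbered downwards, and the second is the column. There is an $h$-arc from $t$ to $t'$ if they share a row and $t$ is to the left of $t'$. There is a $v$-arc from $t$ to $t'$ if they share a column and $t$ is above $t'$. Position graphs are considered up to label-preserving isomorphism.

We allow isolated tokens, a relaxation also mentioned in [1]. A *line* is a nonempty row or column, and its *length* is its number of tokens. A row and a column *meet* if they share a token. The lines meeting a given line are ordered along it.

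An *occurrence* of $H$ in $G$ is a label-preserving isomorphism from $H$ to an induced subgraph of $G$. We write $H\preceq G$ if there is one.

**Property 1.** *Occurrences of $H$ in $G$ correspond to injective maps $\varphi$ from the lines of $H$ to the lines of $G$ that send rows to rows and columns to columns, and satisfy:*

*(a) if $\ell$ meets $\ell'$, then $\varphi(\ell)$ meets $\varphi(\ell')$;*

*(b) if $\ell'$ precedes $\ell''$ along $\ell$, then $\varphi(\ell')$ precedes $\varphi(\ell'')$ along $\varphi(\ell)$.*

*Proof.* Two distinct tokens are joined by an $h$-arc (resp. $v$-arc) exactly when they share a row (resp. column). An occurrence therefore induces an injection on rows and on columns, which satisfies (a) and (b). Conversely, send the token common to $\ell$ and $\ell'$ to the token common to $\varphi(\ell)$ and $\varphi(\ell')$. Injectivity of $\varphi$ makes this map injective and preserves non-adjacency, and (b) preserves the arcs. ∎

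A direction-preserving injection defined on only some lines of $H$ is *valid* if (a) and (b) hold within its domain.

The *lines of* a set of tokens are the lines through its tokens. Two sets of tokens are *independent* if they have no line in common. A set of tokens *avoids* a set $S$ of lines if none of its lines is in $S$. We write $H+H'$ for the disjoint union, in which the two parts are independent, and $kH$ for the disjoint union of $k$ copies of $H$.

### 2.2 Pattern Classes and Obstructions

A class $\mathcal H$ is *hereditary* if $H'\preceq H\in\mathcal H$ implies $H'\in\mathcal H$.

> **Induced Subgraph Isomorphism for $\mathcal H$, written $\mathrm{ISI}(\mathcal H)$**
>
> **Input:** a pattern $H\in\mathcal H$ and a position graph $G$, the target.
>
> **Question:** is $H\preceq G$?

Membership of $H$ in $\mathcal H$ is a promise, so $\mathcal H$ need not be decidable. Throughout, $n$ is the number of tokens of $G$. We may assume that $H$ has at most $n$ tokens.

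> **Exact Matching**
>
> **Input:** an undirected graph with red and blue edges, and an integer $j$.
>
> **Question:** is there a perfect matching with exactly $j$ red edges?

Exact Matching was posed by Papadimitriou and Yannakakis [15]. It belongs to RP by the algorithm of Mulmuley, Vazirani and Vazirani [14].

Write $[k]=\{1,\dots,k\}$. Let $R_k$ be a single row of length $k$, and $C_k$ a single column of length $k$. The one-token graph $I$ is a *single*, and $R_2$ and $C_2$ are the horizontal and vertical *dominoes*. We also use:

- the *comb* $K_k=\{(0,i),(i,i): i\in[k]\}$;
- the *ladder* $L_k=\{0,1\}\times[k]$;
- the *tee* $T_k=\{(i,1):-k\le i\le k\}\cup\{(0,0)\}$.

```
   ● ● ●                         · ●
   ● · ·         ● ● ●           · ●
   · ● ·         ● ● ●           ● ●
   · · ●                         · ●
                                 · ●
  comb K_3     ladder L_3      tee T_2
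```

The *symmetries* are generated by the two mirror reflections and transposition. Applying a symmetry to both graphs does not change the answer to an instance.

**Definition 2 (Obstructions).** The *hard sequences* and the *matching sequences*, indexed by $k\ge1$, are the following sequences and their images under symmetries.

| Kind | Name | $k$-th member | Number of images |
|---|---|---|---|
| hard | (N1) | $kR_3$ | 2 |
| hard | (N2) | $kR_2+kC_2$ | 1 |
| hard | (N3) | $K_k$ | 4 |
| hard | (N4) | $L_k+kI$ | 2 |
| matching | (M1) | $2C_k+kR_2$ | 2 |
| matching | (M2) | $T_k+kR_2$ | 4 |

A class *contains* a sequence if it contains all its members.

In each sequence, every member occurs in the next. Hence, if a hereditary class does not contain a sequence, then for all large $k$ the $k$-th member occurs in no graph of the class.

## 3 Covers and Frames of Patterns

### 3.1 Structure of Patterns without Obstructions

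**Definition 3 (Cover and frame).** A set $S$ of lines of $H$ is a *cover* if every token lies on a line of $S$. It is a *horizontal frame* if:

1. every line outside $S$ that meets a line of $S$ has length one;
2. the tokens avoiding $S$ induce $aI+bR_2$ for some $a,b\ge0$.

Vertical frames are defined by transposition.

By condition 1, the singles and dominoes in condition 2 are connected components of $H$.

**Lemma 1.** *Suppose that for each of the nine hard sequences, the $k$-th member does not occur in $H$. Then $H$ has a cover or a frame with at most $120k^3$ lines.*

*Proof.* We proceed in three steps.

*Step 1: reduction to singles and dominoes.* Collect pairwise independent horizontal dominoes until there are $k$ of them or no more can be added.

If there are fewer than $k$, then no horizontal domino avoids their lines. In this case we transpose $H$, which affects neither the hypothesis nor the conclusion. If there are $k$, we keep adding vertical dominoes, independent of all those already chosen, for as long as possible. By (N2), fewer than $k$ are added. In both cases we obtain at most $6k$ lines that no vertical domino avoids.

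Add the lines of a maximal family of pairwise independent copies of $R_3$. By (N1), this family has fewer than $k$ members. The resulting set $S_0$ has at most $10k$ lines, and the tokens avoiding it induce a disjoint union of singles and horizontal dominoes. Call these singles and dominoes *pieces*. Each piece has at most three lines, and distinct pieces are independent.

*Step 2: few pieces meet $S_0$.* A piece is *attached to* $s\in S_0$ if one of its lines meets $s$. Suppose that $2k-1$ pieces are attached to $s$. For each of them, choose one of its lines meeting $s$. On that line, choose the token of $s$ and one token of the piece. At least $k$ of the chosen piece tokens lie on the same side of $s$. They are pairwise independent, so together with the corresponding tokens of $s$ they induce an image of $K_k$. This contradicts (N3).

Thus at most $20k^2$ pieces are attached to some line of $S_0$. Add their lines to $S_0$, obtaining a set $S_1$ of at most $70k^2$ lines. Every unattached piece is a connected component of $H$.

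*Step 3: the remaining lines.* If there are fewer than $k$ unattached pieces, then $S_1$ together with their rows is a cover, and we are done.

Otherwise, take one token from each of $k$ unattached pieces. If two parallel lines of $S_0$ were both met by $k$ lines, the $2k$ intersection tokens and the $k$ chosen tokens would induce $L_k+kI$ or its transpose. This is excluded by (N4).

Call a line *loose* if it is neither in $S_0$ nor a line of a piece. Every token of a loose line lies on a line of $S_0$. A loose line of length at least two therefore meets two parallel lines of $S_0$. So there are at most $\binom{10k}{2}k\le50k^3$ such lines. Add them to $S_1$ to obtain $S$, with $|S|\le120k^3$.

A line outside $S$ is either a loose line of length one or a line of an unattached piece. A line of the latter kind meets no line of $S$. The tokens avoiding $S$ are exactly those of the unattached pieces. Hence $S$ is a horizontal frame. ∎

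Let $S$ be a horizontal frame. A token is a *corner* if both its lines are in $S$, and *pendant* if exactly one is. A *segment* is a maximal nonempty run of consecutive pendant tokens on a line of $S$. It is horizontal or vertical according to that line. Each line of $S$ has fewer than $|S|$ corners, so there are at most $|S|^2$ segments.

We call $S$ *simple* if $b=0$ or there is at most one vertical segment. Simple vertical frames are defined by transposition.

**Lemma 2.** *Suppose that $H$ has a frame with at most $c$ lines, and that for each matching sequence the $k$-th member does not occur in $H$. Then $H$ has a simple frame with at most $c+3k+c^2k$ lines.*

*Proof.* We may assume that the frame $S$ is horizontal. If $b<k$, add the lines of the $b$ dominoes to $S$. The result is a frame without dominoes.

Suppose now that $b\ge k$. Remove from $S$ every row of length one whose token is a corner. Then $S$ is still a frame, with the same singles and dominoes, and every corner has another token in its row.

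Assume that two vertical segments each have at least $k$ tokens. The rows of these tokens have length one. If the segments lie in different columns, they give a copy of $2C_k$. If they lie in the same column, there is a corner between them. This corner, another token of its row and $k$ tokens of each segment induce $T_k$ or its mirror image. Adding $k$ of the dominoes yields the $k$-th member of a matching sequence, a contradiction.

Hence at most one vertical segment has $k$ or more tokens. Add to $S$ the rows of all tokens in the vertical segments with fewer than $k$ tokens. At most $c^2k$ rows are added, and their tokens become corners. The result is a frame with at most one vertical segment. ∎

### 3.2 Finding Patterns with a Small Cover or Frame

**Lemma 3.** *Fix $c$. Given $H$ with a cover $S$ of at most $c$ lines, one can decide whether $H\preceq G$ in deterministic polynomial time.*

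*Proof.* Try each of the at most $(2n)^c$ valid maps $\varphi$ with domain $S$. Call the other lines of $H$ *free*. No two free lines meet. A line $g$ of $G$ is *admissible* for a free line $\ell$ if extending $\varphi$ by $\ell\mapsto g$ gives a valid map on $S\cup\{\ell\}$.

By Property 1, we must assign distinct admissible lines to the free lines, preserving the order of any two free lines that meet a common line of $S$. These requirements do not link free rows with free columns. We treat the columns, and the rows are handled in the same way.

Scan the columns of $G$ from left to right. At each column $g$, either do nothing or place on $g$ one free column $\ell$ not yet placed. This is allowed if $g$ is admissible for $\ell$ and, along every row of $S$ meeting $\ell$, all earlier free columns have already been placed. The scans that place every free column are exactly the required assignments.

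At any time, the placed columns form a prefix of the free columns along each row of $S$. Every free column meets a row of $S$, so the set of placed columns is determined by at most $c$ prefix lengths. There are thus at most $(n+1)^c$ states at each step, and dynamic programming decides whether a successful scan exists. ∎

**Lemma 4.** *Fix $c$. Given $H$ with a frame $S$ of at most $c$ lines, one can compute in polynomial time a list of Exact Matching instances such that $H\preceq G$ if and only if one of them is positive. If $S$ is simple, one can decide whether $H\preceq G$ in deterministic polynomial time.*

*Proof.* We may assume that $S$ is horizontal. Try each valid map $\varphi$ with domain $S$. Let $U$ and $W$ be the sets of rows and columns of $G$ outside $\varphi(S)$.

For a segment $\sigma$ on a line $s$, let $d_\sigma$ be its number of tokens. Let $A_\sigma$ be the set of lines in $U\cup W$ that meet $\varphi(s)$ between the images of the corners bounding $\sigma$. If $\sigma$ reaches an end of $s$, there is no bound on that side. Thus $A_\sigma\subseteq U$ when $\sigma$ is vertical, and $A_\sigma\subseteq W$ when it is horizontal. Let $d_v$ and $d_h$ be the total sizes of the vertical and of the horizontal segments.

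By Property 1, $\varphi$ extends to an occurrence if and only if the following choice is possible.

> (∗) Choose $d_\sigma$ lines of $A_\sigma$ for each segment $\sigma$, and a copy of $aI+bR_2$ with all its lines in $U\cup W$, so that no line is used twice.

Necessity is immediate. For sufficiency, assign the lines chosen for $\sigma$ to its tokens in order. The second line of a pendant token has length one, so it imposes no further condition.

*The matching graph.* If $|W|<a+2b+d_h$, discard $\varphi$. Otherwise build an undirected graph $\Gamma$ as follows.

- Each column $w\in W$ is a vertex.
- Each row $r\in U$ gives two adjacent vertices $r'$ and $r''$. Both are adjacent to every column of $W$ that meets $r$.
- There are $a$ vertices adjacent to all the vertices $r''$.
- For each horizontal segment $\sigma$, there are $d_\sigma$ vertices adjacent to all of $A_\sigma$.
- There are $|W|-a-2b-d_h$ vertices adjacent to all of $W$.

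Consider a perfect matching of $\Gamma$, and call a row $r$ *idle* if $r'r''$ belongs to it. If $r$ is not idle, then $r'$ is matched to a column. For exactly $a$ such rows, $r''$ is matched to a vertex of the third kind, and these rows give singles. For the others, $r''$ is matched to a second column, and they give dominoes. The last two kinds of vertices take all but $a+2b$ columns, so there are exactly $b$ dominoes.

A perfect matching thus describes a copy of $aI+bR_2$ together with disjoint choices for the horizontal segments. Its idle rows are those not used by the copy. Conversely, every such choice arises from a perfect matching. So (∗) is possible exactly when $\Gamma$ has a perfect matching whose idle rows can supply the vertical segments.

*Reduction to Exact Matching.* The *type* of $r\in U$ is the set of vertical segments $\sigma$ with $r\in A_\sigma$. Number the types $1,\dots,\tau$, where $\tau\le2^{c^2}$. Whether the idle rows can supply the vertical segments depends only on the numbers $u_1,\dots,u_\tau\in\{0,\dots,n\}$ of idle rows of each type. For each vector $(u_i)$ this is tested by bipartite matching, so all suitable vectors can be listed in polynomial time.

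Give the edge $r'r''$ weight $(n+1)^{i-1}$ if $r$ has type $i$, and give all other edges weight zero. A perfect matching has vector $(u_i)$ exactly when its weight is $\sum_i u_i(n+1)^{i-1}$.

Now colour the edges of weight zero blue. Replace each edge of weight $p\ge1$ by a path of $2p-1$ edges, alternately red and blue, starting with red. A perfect matching uses either all $p$ red edges of the path, covering both ends, or all its blue edges, covering neither. The weight becomes the number of red edges. As the weights are polynomially bounded, we obtain one Exact Matching instance of polynomial size for each map $\varphi$ and each suitable vector.

*Simple frames.* If there is no vertical segment, test whether $\Gamma$ has a perfect matching. If there is exactly one, say $\sigma$, we need a perfect matching with at least $d_\sigma$ edges $r'r''$ such that $r\in A_\sigma$. This is decided by computing a maximum-weight perfect matching [4].

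If $b=0$, we use a different graph. Its vertices include $U\cup W$, and lines that meet are adjacent. For every segment $\sigma$, add $d_\sigma$ vertices adjacent to all of $A_\sigma$. Add $|U|-a-d_v$ vertices adjacent to all of $U$, and $|W|-a-d_h$ vertices adjacent to all of $W$. Discard $\varphi$ if either number is negative. A perfect matching has exactly $a$ edges between $U$ and $W$, and one exists if and only if (∗) is possible. ∎

## 4 Subgraph Isomorphism for Hereditary Classes

### 4.1 The Hard Sequences

We reduce from 3-Dimensional Matching (3DM). An instance consists of disjoint sets $X_1,X_2,X_3$ of $q$ elements each and $m$ triples from $X_1\times X_2\times X_3$. The question is whether $q$ of the triples are pairwise disjoint. We may assume that $m>q\ge1$ and that every element is in some triple.

The problem is NP-complete [11]. Under ETH [7], it cannot be solved in time $2^{o(m)}$, even when each element is in at most three triples [2, Theorem 12].

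The first two constructions use the fact that every bipartite graph without isolated vertices gives a position graph. One side is taken as the rows and the other as the columns, in any order, and the edges are the tokens.

**Construction 1 (for N1).** The rows of the target are the triples and its columns are the elements. There is a token for each incidence. The pattern is $qR_3$.

**Construction 2 (for N2).** Start with one vertex for each element. For each triple $(x_1,x_2,x_3)$, add nine new vertices $p_i,y_i,z_i$ for $i\in[3]$. Add the edges $p_1p_2$ and $p_2p_3$, and the edges $y_ip_i$, $y_iz_i$ and $y_ix_i$ for $i\in[3]$.

This graph is bipartite. Its rows are the elements of $X_1\cup X_3$ and all vertices $p_1,p_3,z_1,z_3,y_2$. The other vertices are its columns. It is the target, and the pattern is $mR_2+(2m+q)C_2$.

**Lemma 5.** *In Constructions 1 and 2, the pattern occurs in the target if and only if the 3DM instance is positive.*

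*Proof.* In Construction 1, $q$ independent copies of $R_3$ are precisely $q$ disjoint triples.

In Construction 2, a domino is a three-vertex path of the bipartite graph. It is horizontal if its centre is a row, and vertical otherwise. The pattern and the target both have $5m+2q$ rows and $4m+q$ columns. An occurrence therefore partitions the vertices into three-vertex paths.

Since $z_i$ is a leaf, its path is $z_iy_ip_i$ or $z_iy_ix_i$. If some $p_i$ is not on the path of $z_i$, then its own path contains no $y$-vertex, and so must be $p_1p_2p_3$. Each gadget thus takes either all three of its elements or none. Elements are adjacent only to $y$-vertices, so every element is taken by exactly one gadget. This gives a solution.

Conversely, given a solution, use $p_1p_2p_3$ and the paths $z_iy_ix_i$ for each chosen triple. Use the paths $z_iy_ip_i$ for each other triple. These disjoint paths give $m$ horizontal dominoes and $2m+q$ vertical dominoes. ∎

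Combs and ladders need a different argument, based on the order along a row. We use a periodic pattern to force columns to be skipped in whole groups. One target serves for both sequences.

**Construction 3 (Target for N3 and N4).** The columns are $1,\dots,8m+3$, from left to right.

- The top row, called the *spine*, has a token in every column.
- The second row, called the *rail*, has a token in every column divisible by 4.
- Every column divisible by 4 has one more token, in a *private* row of length one.
- Each element has a row. If the $i$-th triple is $(x_1,x_2,x_3)$, then for each $p\in[3]$, column $8i-4+p$ has a token in the row of $x_p$.

The columns are partitioned into the alternating *gaps* and *blocks*
$$Z_i=\{8i+1,8i+2,8i+3\}\quad(0\le i\le m),\qquad B_i=\{8i-4,\dots,8i\}\quad(1\le i\le m).$$
The columns in gaps have length one. The three middle columns of $B_i$ have length two and represent the $i$-th triple.

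**Construction 4 (Patterns for N3 and N4).** Take a row, also called the *spine*, with $\lambda=8m+3-4q$ tokens in positions $1,\dots,\lambda$. Below each position divisible by 4, put one token, called a *tooth*. There are $2m-q$ teeth. Finally, add $4q$ singles.

In $H_{\rm comb}$ the teeth lie in distinct rows. In $H_{\rm lad}$ they lie in one common row.

**Property 2.** *For $k=8m+3$, we have $H_{\rm comb}\preceq K_k$ and $H_{\rm lad}\preceq L_k+kI$.*

*Proof.* In both cases, keep the first $\lambda$ tokens of the top row, and the tokens below those in positions divisible by 4. For the singles, keep the lower tokens of the last $4q$ columns of $K_k$, or $4q$ of the singles of $L_k+kI$. ∎

**Lemma 6.** *Let $G$ be the target of Construction 3, and let $H$ be $H_{\rm comb}$ or $H_{\rm lad}$. Then $H\preceq G$ if and only if the 3DM instance is positive.*

*Proof.* Suppose that $J\subseteq[m]$ indexes a solution. Map the spine of $H$ in order to the spine of $G$, skipping the last four columns of $B_i$ for each $i\in J$. Columns are skipped four at a time, so each position is congruent modulo 4 to the column that receives it. The teeth can therefore be placed in the private rows for $H_{\rm comb}$, and in the rail for $H_{\rm lad}$.

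For each $i\in J$, place three singles on the element tokens of $B_i$, and one on the private token of column $8i$. These singles use exactly the skipped columns. Their rows are distinct and otherwise unused, since the chosen triples are disjoint. This is an occurrence.

Conversely, consider an occurrence of $H$. We have $\lambda>2m$, while every row of $G$ other than the spine has length at most $2m$. So the spine is mapped to the spine. Moreover, $H$ has $\lambda+4q=8m+3$ columns, so every column of $G$ is used.

A column in a gap has only its spine token. It cannot receive a single, because a single does not share a row with the spine. It therefore receives a spine token without a tooth. The three columns of a gap thus receive three consecutive positions, none divisible by 4. These positions are congruent to $1,2,3$ modulo 4, in this order.

It follows that the number of spine positions between two consecutive gaps is congruent to 1 modulo 4. Each block has five columns, so it receives either one spine token or five. The $4q$ singles occupy all the remaining columns. Hence exactly $q$ blocks receive one spine token. Call these blocks *selected*.

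In a selected block, the position of the spine token is divisible by 4, so it has a tooth. Each of the five columns of the block therefore receives a tooth or a single. In particular, all three element tokens of the block belong to the occurrence.

It remains to see that no element row contains two tokens of the occurrence. Apart from the spine, the only row of $H$ of length greater than one is the row of teeth in $H_{\rm lad}$. Its length is $2m-q>m$, whereas element rows have length at most $m$. So every row mapped to an element row has length one. The $q$ selected triples are therefore pairwise disjoint. ∎

### 4.2 The Matching Sequences

**Construction 5 (for M1 and M2).** Take an Exact Matching instance with $2N\ge2$ vertices, $\rho$ red edges, $\beta$ blue edges and required number $j$. We may assume that $0\le j\le\rho$ and $0\le N-j\le\beta$, since otherwise it is negative. Put $k=\rho+\beta+2$, so that $k>N$.

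Create a column for each vertex. Create a row for each edge, of the same colour as the edge, with tokens in the columns of its ends. Add padding rows until there are $k+j$ red rows and $k+N-j$ blue rows. Place all red rows above all blue rows. Complete the instance in one of two ways.

- For (M1), add one column with a token in every red row, and another with a token in every blue row. The pattern is $2C_k+NR_2$.
- For (M2), insert a *middle* row between the red and the blue rows. To the left of the vertex columns, add a column $z$ with a token in every row. Give the middle row one more token, in a new column to the left of $z$. The pattern is $T_k+NR_2$.

Each pattern occurs in the $k$-th member of the corresponding sequence.

**Lemma 7.** *In both versions of Construction 5, the pattern occurs in the target if and only if the Exact Matching instance is positive.*

*Proof.* Consider an occurrence. Every vertex column has length less than $k$. For (M1), the two copies of $C_k$ must therefore go to the two added columns. For (M2), the long column of $T_k$ must go to $z$. Its middle token then goes to the middle row, the only row with a token to the left of $z$.

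In both cases, this part of the pattern uses $k$ red rows, $k$ blue rows and all the added columns. The $N$ dominoes thus lie in edge rows and vertex columns, and they form a perfect matching. It has at most $j$ red edges and at most $N-j$ blue edges, hence exactly $j$ red edges.

Conversely, a perfect matching with $j$ red edges gives $N$ independent dominoes. It leaves $k$ red rows and $k$ blue rows unused, and these accommodate the rest of the pattern. ∎

### 4.3 The Classification

**Theorem 1.** *Let $\mathcal H$ be a hereditary class of consistent position graphs, and let targets be arbitrary consistent position graphs with $n$ tokens.*

1. *If $\mathcal H$ contains a hard sequence, then $\mathrm{ISI}(\mathcal H)$ is NP-complete. Under ETH it cannot be solved in time $2^{o(n)}$.*
2. *If $\mathcal H$ contains no hard sequence but contains a matching sequence, then $\mathrm{ISI}(\mathcal H)$ is equivalent to Exact Matching under polynomial-time Turing reductions, and belongs to RP.*
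3. *If $\mathcal H$ contains neither a hard sequence nor a matching sequence, then $\mathrm{ISI}(\mathcal H)$ is solvable in deterministic polynomial time.*

*In every case, the problem is solvable in time $2^nn^{O(1)}$.*

*Proof.* *Case 1.* An occurrence can be checked in polynomial time, so the problem is in NP. By symmetry, we may assume that $\mathcal H$ contains one of (N1)–(N4) as displayed in Definition 2. By heredity, and Property 2 for the last two, the pattern of the corresponding construction belongs to $\mathcal H$. Lemmas 5 and 6 then give a reduction from 3DM. The targets of Constructions 1, 2 and 3 have $3m$, $11m$ and $15m+3$ tokens, respectively. A $2^{o(n)}$-time algorithm would therefore solve 3DM in time $2^{o(m)}$.

*Case 2.* There is a $k$ such that no $k$-th member of a hard sequence occurs in a graph of $\mathcal H$. By Lemma 1, every $H\in\mathcal H$ has a cover or a frame with at most $c=120k^3$ lines. Since $c$ depends only on $\mathcal H$, exhaustive search finds one in polynomial time.

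Lemmas 3 and 4 either solve the instance or reduce it to a disjunction of polynomially many Exact Matching instances. With [14], this also gives membership in RP. The converse reduction is Lemma 7, after applying a symmetry if needed.

*Case 3.* Choose $k$ so that no $k$-th member of any of the fifteen sequences occurs in a graph of $\mathcal H$. By Lemmas 1 and 2, every $H\in\mathcal H$ has a cover or a simple frame of bounded size. Find one by exhaustive search, and apply Lemma 3 or the second part of Lemma 4.

*The general upper bound.* An isomorphism between connected position graphs is determined by the image of one token. Indeed, it maps the two lines through that token bijectively and in order, and this propagates through the graph. Isomorphism of position graphs can thus be tested in polynomial time, component by component. It suffices to apply this test to each of the $2^n$ induced subgraphs of $G$. ∎

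Taking all patterns for $\mathcal H$ recovers the NP-completeness theorem of [1]. This also holds under the default convention of [1], since Construction 1 produces no isolated token.

The *closure* of a sequence is the class of all graphs occurring in its members.

**Corollary 1.** *If $\mathrm{RP}\ne\mathrm{NP}$, there are exactly nine inclusion-minimal hereditary classes $\mathcal H$ for which $\mathrm{ISI}(\mathcal H)$ is NP-complete. They are the closures of the hard sequences.*

*Proof.* By Theorem 1, it suffices to show that no hard sequence lies in the closure of another. Up to symmetry, there are four checks.

- The graph $3R_3$ has three rows of length three. No member of another hard sequence has three rows of length at least three.
- The graph $3R_2+3C_2$ has arcs of both labels, unlike the graphs of type (N1). It also has more than two pairwise independent dominoes, unlike those of types (N3) and (N4).
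- The comb $K_3$ is connected and has at least three rows and three columns. Each component of a graph of type (N1), (N2) or (N4) has at most two rows or at most two columns. In an occurrence of $K_3$ in an image of a comb, its top row must go to the long line, which determines the orientation.
- The ladder $L_3$ contains a full $2\times2$ square, which occurs only in type (N4). It also has a row of length three, which excludes the transposed sequence. ∎

**Corollary 2.** *Let $\mathcal F$ be a finite set of nonempty position graphs, and let $\mathcal H$ be the class of graphs in which no member of $\mathcal F$ occurs. Given $\mathcal F$, one can decide which case of Theorem 1 applies. If $\mathcal F=\{F\}$, then $\mathrm{ISI}(\mathcal H)$ is polynomial when $F$ has no arc, and NP-complete otherwise.*

*Proof.* Let $(Q_k)$ be one of the fifteen sequences, and let $k\ge p\ge1$. Any $p$ tokens of $Q_k$ lie in a copy of $Q_p$: keep the repeated parts of $Q_k$ that they touch, and complete with further ones. So a graph with $p$ tokens occurs in some $Q_k$ if and only if it occurs in $Q_p$. Whether $\mathcal H$ contains the sequence is therefore a finite test.

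If $F$ has an $h$-arc, then $\mathcal H$ contains every $kC_3$. If $F$ has a $v$-arc, then $\mathcal H$ contains every $kR_3$. Otherwise $F=pI$ for some $p$. This graph occurs in the $p$-th member of each of the fifteen sequences, so Case 3 applies. ∎

## 5 Earlier Results: Connections and Differences

### 5.1 Subgraph Isomorphism for Restricted Patterns

The reduction of Assaf, Davot, Lardeux and Saubion [1] treats the class of all consistent patterns. Its target has size proportional to the number of variables times the number of clauses of a 3-SAT formula. Under ETH, it thus directly excludes only time $2^{o(\sqrt n)}$. Theorem 1 excludes time $2^{o(n)}$, and does so for every class in Case 1.

The closest classification is that of Jansen and Marx [8, Main Theorem B], for ordinary subgraph isomorphism with a hereditary class of undirected patterns. That problem is solvable in randomized polynomial time if deleting a bounded number of vertices from each pattern leaves components with at most two vertices. Otherwise it is NP-hard. We borrow from them the search for unavoidable hard families, and the idea of guessing a bounded set and then solving a coloured matching problem.

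By Property 1, our problem can be read as subgraph isomorphism between row–column incidence graphs, with sides and local orders preserved. These requirements make the criterion of [8] fail in both directions. The incidence graphs of $kR_2$ are unions of three-vertex paths, which are hard in [8] but easy here. Those of combs and of $L_k+kI$ satisfy the tractability criterion of [8], but generate hard classes here.

Constructions 1 and 2 are standard packing reductions, included for completeness and for their linear size. Path packing was studied by Kirkpatrick and Hell [12], and Construction 2 follows the type of gadget used by Monnot and Toulouse [13] for bipartite graphs. The vertex splitting and the removal of weights in Lemma 4 are also standard matching techniques.

### 5.2 Ordered Patterns

Imamura et al. [6] proved that ordered subgraph isomorphism is NP-complete already on trees of depth two. Their graphs carry one total order on all vertices. A position graph orders only tokens that share a line.

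For permutation patterns, Jelínek and Kynčl [9] classified the classes defined by one forbidden permutation. Jelínek, Opler and Pekárek [10] classified the monotone grid classes. Theorem 1 does not answer the general question of [9, Problem 5.1] on permutation classes of unbounded treewidth. A permutation can be encoded as a position graph by adding a row and a column that meet all its lines. This creates a comb, however, so the hereditary closure of any infinite family of such encodings falls under Case 1.

### 5.3 Exact Matching

To our knowledge, no deterministic polynomial-time algorithm is known for Exact Matching in general graphs. Recent preprints give a polynomial-time algorithm for bipartite graphs [3] and a subexponential algorithm for general graphs [5]. Our proofs use neither. Case 2 does occur, for instance for the closure of (M1). By Theorem 1, it merges with Case 3 if and only if Exact Matching is in P.

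## 6 Conclusion

We have classified induced subgraph isomorphism in consistent position graphs for all hereditary classes of patterns. Unless $\mathrm{RP}=\mathrm{NP}$, randomized polynomial time is possible exactly when every pattern in the class has a cover or a frame of bounded size. Otherwise the class contains one of nine hard sequences, and under ETH exhaustive search is optimal up to a constant factor in the exponent. This answers the question of [1] for hereditary restrictions on the pattern.

The classification does not cover restrictions on the target, or families of patterns that are not closed under token deletion. In addition, the degrees of our polynomial bounds depend on the class and have not been optimized. A natural next step is to classify hereditary classes with the number of pattern tokens as a parameter.
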